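# A counting proof of consistency for robust estimators in partially linear errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust three-step estimator in a partially linear errors-in-variables model applies a regression functional to the residuals of a preliminary smoothing. Bianco and Spano (2017) showed that, for a random sample, it is strongly consistent under two conditions. The smoothers must converge almost surely, uniformly on compact sets, to centring functions compatible with the model. The functional must be Fisher-consistent and continuous at the law of the centred data. A shorter, self-contained proof of this theorem is given. The Prohorov distance is bounded from its definition by counting the observations that fall in finitely many small balls. The only limit theorem used is the strong law of large numbers for relative frequencies.

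*Keywords:* Fisher-consistency; Measurement errors; Prohorov distance; Robust estimation; Strong consistency

## 1. Introduction

Partially linear models describe the effect of some covariates through a finite-dimensional parameter and leave the effect of another one unspecified; see Härdle et al. (2000). In applications, the covariates that enter linearly are often recorded with error. This leads to the partially linear errors-in-variables (EV) model

$$
y=\boldsymbol\beta^{\mathrm T}\mathbf x+g(t)+e,\qquad \mathbf v=\mathbf x+\mathbf e_x, \tag{1}
$$

where $\mathbf x\in\mathbb R^p$, $t\in\mathbb R$, only $(y,\mathbf v,t)$ is observed, and the error $\boldsymbol\epsilon=(e,\mathbf e_x^{\mathrm T})^{\mathrm T}$ is independent of $(\mathbf x,t)$.

Liang et al. (1999) estimate $\boldsymbol\beta$ by methods of least squares type, which are vulnerable to outliers. For the model without measurement errors, Bianco and Boente (2004) obtain resistant estimators by smoothing the data robustly and fitting a robust regression to the residuals. Bianco and Spano (2017) carry this procedure over to (1). Their main result, Theorem 3.1, gives conditions for its strong consistency.

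The difficulty in that theorem is that the residuals all depend on the same estimated curves, and so are not independent. One has to show that their empirical measure $\widehat P_n$ nevertheless approaches, in Prohorov distance, the law $P$ of the exactly centred data. Bianco and Spano take this from a lemma of Bianco and Boente (2004), restated as their Lemma 3.2. Henry and Rodriguez (2010, Appendix A.1) write out an argument of this kind for covariates on a manifold. In full, this route has three stages:

1. Compare the integrals of a bounded continuous function under $\widehat P_n$ and under the empirical measure $P_n$ of the exactly centred data, using truncation and uniform continuity.
2. Show that, with probability one, $P_n$ converges weakly to $P$, which is the theorem of Varadarajan (1958).
3. Pass from weak convergence to convergence in Prohorov distance.

Sued and Yohai (2010, Lemma 9) and Sen and Sen (2013, Lemma 7.3) also go through $P_n$ when studying parametric residuals. Lipschitz test functions or Slutsky's lemma shorten the first stage, but they leave the other two in place.

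In this note we replace the three stages by one chain of inequalities, displayed in (A.1). The Prohorov distance already allows sets to be slightly enlarged, and the same enlargement can absorb the smoothing error. It is then enough to control finitely many relative frequencies. No test functions are needed, and the convergence of $P_n$ is never invoked.

The covering device is classical. Finite unions of small sets appear in the textbook proof that weak convergence implies Prohorov convergence (Billingsley, 1999, Theorem 6.8), and Dudley (1969) uses finite partitions to bound the Prohorov distance for empirical measures. The restriction of $t$ to a compact set and the final appeal to Fisher-consistency are as in the earlier proofs. Our contribution is to apply the covering directly to the residuals, where the smoothing error costs only one extra use of the triangle inequality.

Section 2 describes the estimators. Section 3 states the assumptions and the consistency results, whose proofs are in Appendix A.

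## 2. Estimators

### 2.1. Centred data

Let $(y_i,\mathbf x_i,\mathbf v_i,t_i)$, $i\ge1$, be independent and identically distributed according to (1). Let $\nu_o:\mathbb R\to\mathbb R$ and $\boldsymbol\nu:\mathbb R\to\mathbb R^p$ be Borel functions. In Bianco and Spano (2017) they are the centres of symmetry of the conditional distributions of $y$ and of the coordinates of $\mathbf v$ given $t$. Write

$$
\mathbf z_i=\begin{pmatrix}y_i-\nu_o(t_i)\\ \mathbf v_i-\boldsymbol\nu(t_i)\end{pmatrix}
$$

for the centred data, and $P$ for their common law on $\mathbb R^{p+1}$.

### 2.2. Three-step procedure

Let $\mathbf T$ be a regression functional for the linear EV model

$$
\mathbf z=\begin{pmatrix}\mathbf b^{\mathrm T}\mathbf u\\ \mathbf u\end{pmatrix}+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\text{ independent of }\mathbf u. \tag{2}
$$

The choices considered by Bianco and Spano are the orthogonal $M$-estimator of Zamar (1989) and the weighted orthogonal estimator of Fekri and Ruiz-Gazen (2004). The procedure runs as follows.

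- **Step 1**: From the first $n$ observations, compute smoothers $\widehat\nu_o$ and $\widehat{\boldsymbol\nu}$ of $\nu_o$ and $\boldsymbol\nu$.
- **Step 2**: Put $\widehat{\boldsymbol\beta}=\mathbf T(\widehat P_n)$, where
$$
\widehat P_n(A)=\frac1n\sum_{i=1}^n I_A(\widetilde{\mathbf z}_i),\qquad
\widetilde{\mathbf z}_i=\begin{pmatrix}y_i-\widehat\nu_o(t_i)\\ \mathbf v_i-\widehat{\boldsymbol\nu}(t_i)\end{pmatrix}.
$$
- **Step 3**: Put $\widehat g=\widehat\nu_o-\widehat{\boldsymbol\beta}^{\mathrm T}\widehat{\boldsymbol\nu}$.

The dependence of the smoothers and of the residuals $\widetilde{\mathbf z}_i$ on $n$ is omitted from the notation.

## 3. Consistency

For $A\subset\mathbb R^{p+1}$, let $A^\delta$ be the set of points at distance less than $\delta$ from some point of $A$. The Prohorov distance between probability measures $F$ and $G$ is

$$
\Pi(F,G)=\inf\{\delta>0:\ F(A)\le G(A^\delta)+\delta\ \text{ for all Borel sets }A\}.
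$$

Some authors also require $G(A)\le F(A^\delta)+\delta$. This follows by applying the displayed condition to the complement of $A^\delta$, so the two definitions agree.

We work under the following assumptions.

**H1.** $\nu_o(\tau)=\boldsymbol\beta^{\mathrm T}\boldsymbol\nu(\tau)+g(\tau)$ for all $\tau$.

**H2.** For every compact set $\mathbf C\subset\mathbb R$,
$$
\sup_{\tau\in\mathbf C}\big(|\widehat\nu_o(\tau)-\nu_o(\tau)|+\|\widehat{\boldsymbol\nu}(\tau)-\boldsymbol\nu(\tau)\|\big)\xrightarrow{\text{a.s.}}0 .
$$

**H3.** $\mathbf T$ is Fisher-consistent, that is, it takes the value $\mathbf b$ at the law of (2). It is also continuous at $P$, that is, $\mathbf T(G_n)\to\mathbf T(P)$ whenever $\Pi(P,G_n)\to0$.

These are the hypotheses of Theorem 3.1 of Bianco and Spano (2017), except that the conditional symmetry behind their definition of $\nu_o$ and $\boldsymbol\nu$ is not required. In particular, **H2** is their hypothesis (15). Spherical symmetry of $\boldsymbol\epsilon$ matters only in making a given functional Fisher-consistent, and Fisher-consistency will be used only at $P$. The continuity in **H3** is the notion used in their proof. It coincides with weak continuity, because $\Pi$ metrizes weak convergence on $\mathbb R^{p+1}$ (Billingsley, 1999, Theorem 6.8), but our proof does not use this fact.

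**Theorem 3.1.** *Let $(y_i,\mathbf x_i,\mathbf v_i,t_i)$, $i\ge1$, be a random sample from model (1), and assume* **H1**–**H3**. *Then*

$$
\Pi(P,\widehat P_n)\xrightarrow{\text{a.s.}}0\qquad\text{and}\qquad \widehat{\boldsymbol\beta}\xrightarrow{\text{a.s.}}\boldsymbol\beta .
$$

No moments, densities or continuity of $g$, $\nu_o$ and $\boldsymbol\nu$ are assumed. The smoothers may depend on the sample in any way compatible with **H2**.

The proof uses **H2** on a single set $\mathbf C$ at each level of accuracy. The theorem therefore remains true if **H2** is weakened as follows: for each $\delta>0$, the convergence holds on some Borel set $\mathbf C$ with $\Pr(t\in\mathbf C)>1-\delta$. For example, if $t$ takes its values in an open interval, nothing is required of the smoothers beyond its compact subintervals.

The consistency of the nonparametric component follows from the theorem.

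**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\sup_{\tau\in\mathbf C}|\widehat g(\tau)-g(\tau)|\xrightarrow{\text{a.s.}}0$ for every compact set $\mathbf C$ on which $\boldsymbol\nu$ is bounded.*

The boundedness of $\boldsymbol\nu$ is left implicit in the corresponding corollary of Bianco and Spano (2017). It holds under their regularity conditions, where each coordinate $\nu_j(\tau)$ is a median of a distribution function $F_j(\cdot\mid\tau)$ that is continuous in $\tau$. Indeed, if $F_j(a\mid\tau_0)<1/2<F_j(b\mid\tau_0)$, the same inequalities hold near $\tau_0$ and confine $\nu_j$ to $[a,b]$ there.

## Appendix A

**Proof of Theorem 3.1.** Fix $\delta>0$. Countably many open balls of diameter $\delta$ cover $\mathbb R^{p+1}$. Hence we can choose finitely many of them, with union $U$, and a compact interval $\mathbf C$ such that

$$
\Pr(\mathbf z_1\in U,\ t_1\in\mathbf C)\ge1-\delta .
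$$

For each of the finitely many sets $S$ that are unions of chosen balls, including the empty union, put

$$
\mu(S)=\Pr(\mathbf z_1\in S,\ t_1\in\mathbf C),\qquad
\mu_n(S)=\frac1n\,\#\{i\le n:\ \mathbf z_i\in S,\ t_i\in\mathbf C\}.
$$

By the strong law of large numbers and **H2**, with probability one the following hold for all large $n$:

(a) $\mu(S)\le\mu_n(S)+\delta$ for every such $S$;

(b) $\|\widetilde{\mathbf z}_i-\mathbf z_i\|<\delta$ for every $i\le n$ with $t_i\in\mathbf C$.

Suppose that (a) and (b) hold. Given any Borel set $A$, let $S$ be the union of the chosen balls that meet $A$. Then

$$
P(A)\ \le\ \mu(S)+\delta\ \le\ \mu_n(S)+2\delta\ \le\ \widehat P_n(A^{2\delta})+2\delta. \tag{A.1}
$$

The first inequality holds because $A\cap U\subset S$, and the second is (a). For the third, each index counted in $\mu_n(S)$ has $\mathbf z_i$ within $\delta$ of $A$ and, by (b), $\widetilde{\mathbf z}_i$ within $\delta$ of $\mathbf z_i$.

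Thus, with probability one, $\Pi(P,\widehat P_n)\le2\delta$ for all large $n$. Taking $\delta=1,1/2,1/3,\dots$ gives $\Pi(P,\widehat P_n)\to0$ almost surely. By continuity, $\widehat{\boldsymbol\beta}\to\mathbf T(P)$ almost surely.

Finally, $\mathbf u_1=\mathbf x_1-\boldsymbol\nu(t_1)$ is independent of $\boldsymbol\epsilon_1$, and (1) and **H1** give

$$
\mathbf z_1=\begin{pmatrix}\boldsymbol\beta^{\mathrm T}\mathbf u_1\\ \mathbf u_1\end{pmatrix}+\boldsymbol\epsilon_1 .
$$

So $P$ is a law of the form (2) with $\mathbf b=\boldsymbol\beta$, and Fisher-consistency yields $\mathbf T(P)=\boldsymbol\beta$. $\square$

**Proof of Corollary 3.1.** By **H1**,

$$
\widehat g-g=(\widehat\nu_o-\nu_o)-\widehat{\boldsymbol\beta}^{\mathrm T}(\widehat{\boldsymbol\nu}-\boldsymbol\nu)-(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^{\mathrm T}\boldsymbol\nu .
$$

Almost surely, each term tends to zero uniformly on $\mathbf C$, by **H2**, Theorem 3.1 and the boundedness of $\boldsymbol\nu$ on $\mathbf C$. $\square$
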